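# Minimax-Optimal Learning Under Unknown Selective Monitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitored Markov decision processes (Mon-MDPs) describe agents whose rewards are sometimes hidden by a monitor. When rewards cannot be recovered, the accepted goal is to do well in the worst Mon-MDP consistent with the observations. That worst case has been taken with the monitor function held fixed, although the agent does not know this function and it may depend on the reward being hidden. We ask what is minimax-optimal when the monitor is part of the uncertainty, and what it costs to learn. First, we determine the worst case exactly for every truthful monitor. Second, with $N$ monitor state-action pairs and $K$ visible reward values, we show that the sample complexity acquires a term $NK/((1-\gamma)\varepsilon)^2$, or $NK/((1-\gamma)\varepsilon)$ for deterministic monitors. Both terms are tight up to logarithms, and the latter is unavoidable even in solvable Mon-MDPs that reveal almost every reward. Third, we show that a class of monitors is learnable exactly when an associated fat-shattering dimension is finite, with sample complexity nearly linear in that dimension.

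## 1 Introduction

An agent that learns from a supervisor sees only the feedback the supervisor chooses to give. A reviewer may comment only on poor work, and a sensor may record only readings within its range. Mon-MDPs (Parisi et al., 2024a,b) model such feedback by a monitor function, which receives the reward and, if truthful, either shows it or hides it. Kazemipour et al. (2025) gave the first finite-sample guarantee in this model. Their algorithm learns a near-optimal policy for the worst Mon-MDP indistinguishable from the true one. Its cost is polynomial in the usual parameters and in $1/\rho$, where $\rho$ is the smallest non-zero probability of seeing a reward. In one of their experiments, knowing the monitor saves about 30% of the steps.

Their definition of indistinguishability holds the monitor function fixed and stipulates that revealed rewards have the correct mean. Truthfulness does not imply the latter, and an agent that does not know the monitor cannot check it. We therefore ask: *what is minimax-optimal when the monitor function is also uncertain, and how much does not knowing it cost?*

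To see the difficulty, suppose that an action yields a high reward with probability 2/3 and a low one otherwise. The agent may consult either of two experts. Both report every low value, while the high values are divided evenly between them. Each expert is then high, low and silent equally often. The same frequencies arise if the roles of high and low are exchanged. Every reward can be observed, but to tell the two situations apart the agent must find out where the experts overlap.

In this paper, we identify the worst-case reward for all truthful monitors and introduce *Envelope Interval Estimation* (EIE) to learn it. EIE pays for each visible reward value once, regardless of the size of the environment. We prove that this payment is necessary. Consequently, no sample bound in terms of $\rho$ and the usual parameters covers all truthful monitors, even on solvable Mon-MDPs, and the saving from knowing the monitor is unbounded. Finally, we characterize the classes of monitors under which learning is possible with arbitrary reward distributions.

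## 2 Preliminaries

Work on rewards that are missing not at random usually seeks to identify their mean. Mahrooghi et al. (2024) do so in bandits through a mediator, and Wei et al. (2026) do so in off-policy evaluation through the next state. Both need completeness assumptions. Without such assumptions one obtains bounds. With a single environment state-action pair, the monitor pair acts as an instrument, and our worst case is the envelope bound of Manski (2003) and Kitagawa (2021).

Two special cases of our estimation problem are understood. For a known deterministic monitor, it amounts to measuring a union of sets with membership queries (Karp et al., 1989; Bringmann et al., 2024). For one environment pair and two unknown monitor pairs, it is essentially the estimation of an $L_1$ distance, which takes $\Theta(K/\ln K)$ samples on $K$ symbols at constant accuracy (Valiant & Valiant, 2011; Jiao et al., 2018). These results do not cover an adaptive choice among many unknown monitor pairs, a monitor shared across an environment, a promise of solvability, or general monitor classes.

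Our lower bounds use the moment-matching method of Wu & Yang (2016, 2019). Blais et al. (2021) earlier used support-size lower bounds to connect property testing with a variant of the VC dimension.

### 2.1 Mon-MDPs With Selective Monitors

At each timestep the agent occupies a joint state and takes a joint action. We write this joint pair as $(e,m)$, with environment pair $e=(s^{\rm e},a^{\rm e})$ and monitor pair $m=(s^{\rm m},a^{\rm m})$. There are $E$ environment pairs and $N$ monitor pairs, so $|\mathcal S||\mathcal A|=EN$. The next environment state depends on $e$, and the next monitor state on $(e,m)$.

The environment draws a reward from a distribution $\nu_e$ on $[0,1]$. A truthful monitor is given by Borel functions $g_m:[0,1]\to[0,1]$. It shows the reward $x$ with probability $g_m(x)$ and otherwise shows $\bot$. It is *deterministic* if every $g_m$ is $\{0,1\}$-valued. Let
$$g^*=\max_m g_m,\qquad G=\sum_m g_m.$$

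The agent always observes a monitor reward in $[0,1]$, whose distribution depends on $m$ and has mean $r^{\rm m}(m)$. Given $(e,m)$, the monitor reward and next state are independent of the environment reward and its disclosure. The value $V_M^\pi$ is the expected $\gamma$-discounted sum of both rewards, seen or not.

We say that $M$ has *at most $K$ visible values* if all the measures $g_m\nu_e$ are supported on one set of $K$ points. The agent need not know this set.

### 2.2 Learning Objective With an Unknown Monitor

Let $\langle M\rangle$ contain all truthful Mon-MDPs $M'$ that differ from $M$ only in $(\nu_e)$ and $(g_m)$ and satisfy
$$g'_m\nu'_e=g_m\nu_e\quad\text{for every reachable }(e,m).$$
This says that every policy produces the same distribution of observations in $M'$ as in $M$. We call $M$ *solvable* if all members of $\langle M\rangle$ have the same reward distributions, which implies solvability with the monitor held fixed. Define
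$$\underline V^\pi(s)=\inf_{M'\in\langle M\rangle}V^\pi_{M'}(s),\qquad \underline V^*(s)=\sup_\pi \underline V^\pi(s).$$
A stationary policy is *$\varepsilon$-minimax-optimal* if $\underline V^\pi\ge \underline V^*-\varepsilon$ at every state. In a solvable Mon-MDP this is ordinary $\varepsilon$-optimality.

To separate the cost of the monitor from that of navigation, we let the agent *query* any joint pair and observe one timestep from it. All pairs are then reachable. Section 3.4 returns to online interaction. The *sample complexity* of a family of Mon-MDPs is the smallest query budget with which some algorithm finds an $\varepsilon$-minimax-optimal policy, with probability at least $1-\delta$, on every member.

Throughout,
$$\alpha=(1-\gamma)\varepsilon\le 1,\qquad n_0=\frac{EN}{(1-\gamma)^3\varepsilon^2}.$$
Up to logarithms, $n_0$ is the minimax rate for ordinary MDPs with $EN$ state-action pairs (Azar et al., 2013). The symbols $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithms, including those of $1/\delta$.

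## 3 Envelope Interval Estimation

We first reduce the objective to an ordinary MDP. We then show how to estimate its reward and state the guarantees.

### 3.1 The Worst-Case Reward

Let $f_e$ be the density of $\nu_e$ with respect to $\mu=\sum_e\nu_e$. For each value $x$, form a bipartite graph that joins $e$ to $m$ when $(e,m)$ is reachable and $f_e(x)g_m(x)>0$. A similar graph appears in the biased sampling model of Vardi (1985). Let $c_e(x)$ be the largest $g_m(x)$ in the connected component of $e$, or zero if $e$ is isolated.

**Theorem 3.1.** *In every truthful Mon-MDP, $\underline V^\pi$ is the value of $\pi$ under the mean reward $\underline r(e)+r^{\rm m}(m)$, where $\underline r(e)=\int x\,c_e(x)\,\nu_e(dx)$. In particular, if all joint pairs are reachable, then*
$$\underline r(e)=\int x\,g^*(x)\,\nu_e(dx). \tag{1}$$

The proof is in Appendix B. Although the monitor couples the environment pairs, their worst cases can be approached simultaneously.

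### 3.2 The Algorithm

Equation (1) credits each value at the rate of the monitor pair most willing to reveal it. EIE estimates this quantity in three steps, with parameters
$$\zeta=\alpha/16,\qquad \ell=C\ln\frac{2ENK}{\alpha\delta},\qquad B=\lceil 5N\ell/\zeta^2\rceil.$$

**First Step: Reweight Revealed Rewards.** Query $e$ with a uniformly random $m$. If a value $X$ is revealed, call $m$ its *label*. Revealed values follow the sub-probability measure $G\nu_e/N$, and the label of $x$ has distribution $P_x(m)=g_m(x)/G(x)$. Put $\phi(x)=\max_mP_x(m)$. With hidden rewards contributing zero,
$$\mathbb E[NX\phi(X)]=\underline r(e),\qquad \mathbb E[N\phi(X)]\le1. \tag{2}$$
For deterministic monitors, $\phi$ is the inverse multiplicity used in the estimation of unions (Karp et al., 1989). Here it is unknown.

**Second Step: Pool Labels Across the Environment.** Since $P_x$ does not depend on $e$, we keep one list of labels for each value. At the $k$th appearance of $x$, let $\hat\phi$ be the largest relative frequency in its list, and set
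$$u=\sqrt{\ell/k},\qquad \phi^\pm=\max\{0,\hat\phi^{1/2}\pm u\}^2.$$
If the monitor is known to be deterministic and $\hat\phi^{1/2}>2u$, set both endpoints instead to one over the number of distinct labels in the list.

**Third Step: Repeat Only Uncertain Batches.** Process the environment pairs one at a time. Make a batch of $B$ queries at $e$, and compute
$$\hat r^\pm=\frac NB\sum_i X_i\phi_i^\pm$$
over its revealed rewards, using the interval formed when each reward appeared. If $\hat r^+-\hat r^-\le\zeta$, accept $\hat r^-$ and move on. Otherwise, start a new batch and keep all label lists. A rejected batch necessarily makes progress on the monitor, which benefits every later pair. Finally, plan with the accepted rewards as described in Appendix C.1.

### 3.3 Theoretical Guarantees

For the lower bounds, assume $|\mathcal A^{\rm e}|\ge2$, $N\ge2$, $\alpha\le1/200$ and $\delta\le1/4$. The sizes of the spaces and $\gamma$ are otherwise arbitrary.

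**Theorem 3.2.** *Mon-MDPs with at most $K$ visible values satisfy the following bounds, where the lower bounds require $K\ge C$.*

| Monitors | Queries used by EIE | Queries needed by any algorithm |
|---|---|---|
| Arbitrary | $\widetilde O\left(n_0+\dfrac{NK}{\alpha^2}\right)$ | $\dfrac{cNK}{\alpha^2\ln^5K}$ |
| Deterministic | $\widetilde O\left(n_0+\dfrac{NK}{\alpha}\right)$ | $\dfrac{cNK}{\alpha\ln^3K}$ |

*The deterministic lower bound holds even if the Mon-MDP is promised to be solvable and every joint pair reveals its reward with probability at least $1-100\alpha$.*

The last statement does not depend on our choice of objective, because it concerns ordinary optimality. In those instances $\rho\ge1/2$, yet the cost grows without bound with $K$. If the monitor function is known, so is $\phi$, and one batch per environment pair suffices by (2). The total is then $\widetilde O(n_0)$ for all reward distributions. Thus the terms involving $K$ come entirely from not knowing the monitor.

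For unrestricted reward distributions, learning requires some regularity of the monitor. Let $\mathcal G$ be a class of functions $[0,1]\to[0,1]$, and let $d_{\mathcal G}(\beta)$ be the fat-shattering dimension of
$$\mathcal F=\{x\mapsto xg(x):g\in\mathcal G\}.$$
This is the supremum of the sizes of point sets $\{x_j\}$ with thresholds $t_j$ such that every pattern of inequalities $f(x_j)\ge t_j+\beta$ or $f(x_j)\le t_j-\beta$ is realized in $\mathcal F$. As usual, we assume that selections from $\mathcal G$ are measurable, as they are for countable classes.

**Theorem 3.3.** *The sample complexity of Mon-MDPs with all $g_m\in\mathcal G$ is at most*
$$\widetilde O\left(n_0+\frac{EN^2\,(1+d_{\mathcal G}(\alpha/160))}{\alpha^2}\right).$$
*It is at least $cd/\ln^3d$ for every integer $d$ with $C\alpha^{-3}\le d\le d_{\mathcal G}(40\alpha)$. In particular, it is finite for every $\varepsilon$ if and only if $d_{\mathcal G}(\beta)<\infty$ for every $\beta>0$.*

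Here $\mathcal G$ specifies the instances on which the algorithm must succeed. The worst case is still taken over all of $\langle M\rangle$. For example, monotone monitors and sensors with an interval as their range have $d_{\mathcal G}(\beta)=O(1/\beta)$, since the members of $\mathcal F$ have uniformly bounded variation. They are therefore learnable with polynomially many queries. Appendix C proves the upper bounds of both theorems, and Appendix D proves the lower bounds.

### 3.4 Known Dropouts and Online Interaction

A monitor that drops rewards at random cannot be distinguished from one that hides bad rewards. If some dropout is known to be random, the objective should use that knowledge.

**Corollary 3.4.** *Suppose that, in $M$ and in all its alternatives, rewards are shown with probability $\rho_0g_m(x)$ for a known $\rho_0\in(0,1]$. Theorem 3.1 is unchanged. The bounds in the table of Theorem 3.2 hold with $NK$ replaced by $NK/\rho_0$ and $n_0$ by $n_0+EN/(\rho_0\alpha^2)$.*

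When each $g_m$ is identically zero or one, this objective is that of Kazemipour et al. (2025).

**Corollary 3.5.** *Consider episodes of length $H$ in which every joint pair can be visited, at some fixed step, with probability at least $p_{\min}>0$. Any of our algorithms with query budget $n$ can be run online, with additional failure probability $\delta$, in $O(n/p_{\min})+\mathrm{poly}(E,N,H,1/p_{\min},\ln(1/\delta))$ episodes.*

Both corollaries are proved in Appendix E. The lower bounds also apply online, since a timestep can be simulated by a query.

## 4 Discussion

Several questions remain. First, Theorem 3.2 establishes the necessity of the new terms, but $n_0$ may be improvable for particular monitor dynamics. Second, Theorem 3.3 is nearly tight in the dimension but leaves polynomial gaps in $E$, $N$ and $1/\alpha$, and its estimator searches over a cover that may be exponentially large. Third, when some joint pairs are unreachable, Theorem 3.1 passes information along paths in a graph. Our sample bounds do not cover that case, and their extension would need to account for errors accumulating along these paths.

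## 5 Conclusion

We determined the minimax objective for Mon-MDPs whose truthful monitor is unknown and may select rewards by value. Learning it requires comparing monitor pairs on individual values. The cost of this comparison can be shared across the environment, and it persists even when every reward is observable. For general monitor classes, it is governed by the fat-shattering dimension.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Blais, E., Ferreira Pinto Jr., R., and Harms, N. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- Bringmann, K., Larsen, K. G., Nusser, A., Rotenberg, E., and Wang, Y. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996, 2024.
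- Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Karp, R. M., Luby, M., and Madras, N. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.
- Kazemipour, A., Parisi, S., Taylor, M. E., and Bowling, M. Model-based exploration in monitored Markov decision processes. *ICML*, 2025.
- Kitagawa, T. The identification region of the potential outcome distributions under instrument independence. *J. Econometrics*, 2021.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.
- Mahrooghi, I., Moradi, M., Akbari, S., and Kiyavash, N. Multi-armed bandits with missing outcome. arXiv:2411.05661, 2024.
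- Manski, C. F. *Partial Identification of Probability Distributions*. Springer, 2003.
- Parisi, S., Mohammedalamen, M., Kazemipour, A., Taylor, M. E., and Bowling, M. Monitored Markov decision processes. *AAMAS*, 2024a.
- Parisi, S., Kazemipour, A., and Bowling, M. Beyond optimism: Exploration with partially observable rewards. *NeurIPS*, 2024b.
- Valiant, G. and Valiant, P. The power of linear estimators. *FOCS*, 2011.
- Vardi, Y. Empirical distributions in selection bias models. *Ann. Statist.*, 1985.
- Wei, Z., Qu, A., and Miao, R. Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206, 2026.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

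## A Auxiliary Propositions

**Lemma A.1.** *(a) If $\bar Z$ is the average of $n$ independent variables in $[0,W]$, with $\mathbb E\bar Z\le2$, then for $\zeta\le1$,*
$$\mathbb P(|\bar Z-\mathbb E\bar Z|>\zeta)\le2e^{-n\zeta^2/(5W)}.$$
*(b) The frequency $\hat p$ of $k$ Bernoulli$(p)$ trials satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|>u)\le2e^{-ku^2}$.*

*Proof.* Part (a) is Bernstein's inequality with average variance at most $2W$. Part (b) is Chernoff's bound together with $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. ∎

The next lemma uses the counting argument of Alon et al. (1997), keeping track of exact levels. Let $\mathcal H\subseteq[k]^n$ be nonempty, and at each coordinate declare some pairs of distinct levels *far*. A *cube of dimension $D$* consists of $D$ coordinates and a far pair at each, such that all $2^D$ choices occur as restrictions of members of $\mathcal H$.

**Lemma A.2.** *Suppose that any two members of $\mathcal H$ are far at some coordinate. If $D$ is the largest dimension of a cube, then $\log_2|\mathcal H|\le(D+1)\log_2^2(3nk^2)$.*

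*Proof.* Put $\Gamma=3nk^2$. We show by induction that $|\mathcal H|\ge\Gamma^t$ implies at least $2^t$ cubes. For $t=0$, count the empty cube.

For $t\ge1$, form at least $|\mathcal H|/3$ disjoint pairs of members. At least $\Gamma^{t-1}$ of them are far at the same coordinate with the same two levels. This gives two subfamilies, each constant at that coordinate and each with at least $2^{t-1}$ cubes. None of these cubes uses that coordinate. Every cube common to both subfamilies extends by it to a further cube of $\mathcal H$, so $\mathcal H$ has at least $2^t$ cubes.

There are at most $\Gamma^D$ possible cubes of dimension at most $D$. Hence $\lfloor\log_\Gamma|\mathcal H|\rfloor\le D\log_2\Gamma$, which gives the claim. ∎

The remaining two lemmas are versions of the tools of Wu & Yang (2016, 2019).

**Lemma A.3.** *Let $L\ge1$ and $\omega=1/(4L^2)$. There are random variables $\xi\in[\omega,1]$ and $\xi'\in\{0\}\cup[\omega,1]$ with equal moments through degree $L$ and $q:=\mathbb P(\xi'>0)\le1/4$. There are also $U,U'\in[0,1]$ with means $\omega$ and $q\omega$ and equal moments of degrees $2,\dots,L$.*

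*Proof.* Let $p(z)=T_L((1+\omega-2z)/(1-\omega))$, where $T_L$ is the Chebyshev polynomial. Choose $z_0<\dots<z_L$ in $[\omega,1]$ with $p(z_i)=(-1)^i$. Lagrange interpolation gives coefficients $l_i$, of sign $(-1)^i$, such that $f(0)=\sum_il_if(z_i)$ whenever $\deg f\le L$. Thus $\sum_i l_i=1$ and
$$\sum_i|l_i|=p(0)=\cosh\left(L\ln\frac{2L+1}{2L-1}\right)\le\cosh(\ln3)=\frac53.$$
The measures $\sum_i l_i^+\delta_{z_i}$ and $\delta_0+\sum_il_i^-\delta_{z_i}$ have equal moments through degree $L$ and common mass at most $4/3$. Normalize them to obtain $\xi$ and $\xi'$.

Given $\xi$, let $U=\xi$ with probability $\omega/\xi$ and $U=0$ otherwise. Define $U'$ likewise, with $U'=0$ when $\xi'=0$. Then $\mathbb EU^k=\omega\mathbb E[\xi^{k-1};\xi>0]$, and similarly for $U'$. ∎

**Lemma A.4.** *Let $\Lambda,\Lambda'$ be nonnegative random vectors with equal mixed moments through total degree $L$. Suppose that, for some positive vector $\mu$, both almost surely satisfy $\sum_i(\Lambda_i-\mu_i)^2/\mu_i\le L/12$. Then the corresponding mixtures of product Poisson distributions are within total variation $2^{-L}$.*

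*Proof.* Put $z_i=(\Lambda_i-\mu_i)/\sqrt{\mu_i}$. Likelihood ratios with respect to $\mathrm{Poi}(\mu)$ have inner product $e^{\langle z,z'\rangle}$. The squared $L^2$ distance between the likelihood ratios of the mixtures is therefore
$$\sum_{k>L}\frac{\|\mathbb Ez^{\otimes k}-\mathbb E(z')^{\otimes k}\|^2}{k!}\le4\sum_{k>L}\frac{(L/12)^k}{k!}\le4\sum_{k>L}4^{-k}.$$
Total variation is at most half the square root of this quantity. ∎

## B Proof of Theorem 3.1

Let $M'\in\langle M\rangle$, and let $f'_e$ be the density of the part of $\nu'_e$ that is absolutely continuous with respect to $\mu$. For $\mu$-almost every $x$, all reachable pairs satisfy $f'_eg'_m=f_eg_m$. On each edge of the graph at $x$, this gives
$$f'_e/f_e=g_m/g'_m.$$
The ratio is therefore constant on every component that has an edge. Since $g'_m\le1$, this constant is at least every $g_m$ in the component. Hence $\nu'_e\ge c_e\nu_e$, and the mean of $\nu'_e$ is at least $\underline r(e)$.

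Conversely, choose an arbitrarily small $x_0>0$ that is not an atom of $\mu$, and set
$$\nu'_e=c_e\nu_e+\Big(1-\int c_e\,d\nu_e\Big)\delta_{x_0}.$$
Let $g'_m(x)=0$ if $x=x_0$ or $m$ is isolated. Otherwise, let $g'_m(x)$ be $g_m(x)$ divided by the largest revelation probability in its component. Then $g'_m\le1$ and $g'_m\nu'_e=g_m\nu_e$ at every reachable pair. Every $\nu'_e$ has mean at most $\underline r(e)+x_0$. Values are monotone and continuous in mean rewards, which proves the first claim.

If all pairs are reachable and $f_e(x)>0$, then $e$ is adjacent to every $m$ with $g_m(x)>0$. This gives (1). ∎

In the latter case, $M$ is solvable whenever $g^*=1$ almost surely under each $\nu_e$, because $\nu'_e\ge\nu_e$ forces equality.

## C Proofs of the Upper Bounds

### C.1 From Rewards to Policies

Li et al. (2024) show that, in an MDP with known rewards in $[0,1]$, $\widetilde O(n_0)$ queries suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$, for every $\varepsilon\le1/(1-\gamma)$.

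Suppose that every $\underline r(e)$ has been estimated within $\alpha/8$, with failure probability $\delta/3$, and clip the estimates to $[0,1]$. Estimate $r^{\rm m}$ within $\alpha/8$ using $\widetilde O(N/\alpha^2)$ queries. These errors change the value of any policy by at most $\varepsilon/4$. Apply the cited result, after rescaling, to obtain an $\varepsilon/2$-optimal policy for the estimated rewards. By Theorem 3.1 it is $\varepsilon$-minimax-optimal. It remains to estimate $\underline r$.

### C.2 Finitely Many Visible Values

We may generate each revealed value $x$ first and then read its label from an independent sequence with distribution $P_x$. Consider the first $\bar J=\lceil40(E+K)\ell\rceil$ batches. By Lemma A.1 and (2), the following statements hold together, except with probability $(2KN\bar JB+4\bar J)e^{-\ell}$:

1. For every $x$, $m$ and $k\le\bar JB$, the square root of the frequency of $m$ among the first $k$ labels of $x$ is within $\sqrt{\ell/k}$ of $\sqrt{P_x(m)}$.
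2. In every batch, $\frac NB\sum_iX_i\phi(X_i)$ is within $\zeta$ of $\underline r(e)$, and $\frac NB\sum_i\phi(X_i)\le2$.

For a sufficiently large constant in $\ell$, the failure probability is at most $\delta/3$ and $1+\ln(\bar JB)\le\ell$. Assume that both statements hold.

**Accuracy.** The first gives $|\hat\phi^{1/2}-\phi^{1/2}|\le u$, so $\phi^-\le\phi\le\phi^+$. The deterministic rule is also valid. Indeed, $\hat\phi^{1/2}>2u$ implies $\phi^{1/2}>u$, so every label in the support of the uniform distribution $P_x$ has appeared. An accepted estimate is thus within $2\zeta=\alpha/8$ of $\underline r(e)$.

**Number of batches.** Each interval has width at most $4u\sqrt\phi+4u^2$. After $J\le\bar J$ batches, let $k_x$ count the appearances of $x$. The second statement gives $\sum_x\phi(x)k_x\le2JB/N$. By Cauchy–Schwarz, the sum of all widths is at most
$$8\sqrt\ell\sum_x\sqrt{\phi(x)k_x}+4K\ell^2\le8\sqrt{2\ell KJB/N}+4K\ell^2.$$
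At least $J-E$ batches were rejected, and each contributes more than $\zeta B/N$ to this sum. Therefore
$$J-E\le6\sqrt{KJ}+K\ell\zeta,\qquad\text{so}\qquad J\le2E+36K+2K\ell\zeta.$$
With the deterministic rule, each width is at most $9u^2$. Their sum is at most $9K\ell^2$, giving $J\le E+2K\ell\zeta$.

Both bounds are below $\bar J$. Stop the algorithm if it exceeds the relevant bound, which can happen only on the failure event. Multiplying by $B$ and using $EN/\alpha^2\le n_0$ proves the upper bounds of Theorem 3.2. ∎

### C.3 Arbitrary Monitor Classes

Now put $\zeta=\alpha/40$ and $d=d_{\mathcal G}(\zeta/4)$. Fix $e$ and make $n$ queries with uniform monitor pairs $m_i$. All sums below run over the revealed rewards $X_i$.

Without looking at their labels, choose a maximal $\mathcal H\subseteq\mathcal F$ whose members pairwise differ by more than $\zeta$ at some $X_i$. It is a $\zeta$-cover on these points. Round its members down to multiples of $\zeta/4$, and call levels far if they differ by at least $3\zeta/4$. The coordinates of any cube are shattered with margin $\zeta/4$. By Lemma A.2,
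$$\ln|\mathcal H|=O\big((d+1)\ln^2(n/\zeta)\big).$$
With a fixed rule for ties, define
$$\hat r=\max_{(f_1,\dots,f_N)\in\mathcal H^N}\frac Nn\sum_iX_i\,\mathbf 1\{m_i=\arg\max_mf_m(X_i)\}.$$

To analyze this estimator, let
$$S_1=\frac Nn\sum_iX_i\phi(X_i),\qquad S_2=\frac Nn\sum_i\min\{1,2\zeta/G(X_i)\}.$$
Since revealed values follow $G\nu_e/N$, we have $\mathbb ES_1=\underline r(e)$ and $\mathbb ES_2\le2\zeta$. By Lemma A.1, $|S_1-\underline r(e)|\le\zeta$ and $S_2\le3\zeta$, except with probability $4e^{-n\zeta^2/(5N)}$.

Condition on which queries revealed a reward and on their values, and suppose that these two bounds hold. Then $\mathcal H$ is fixed and the labels are independent with distributions $P_{X_i}$. Every candidate in the maximum has conditional mean at most $S_1\le2$. Some tuple approximates each $xg_m(x)$ within $\zeta$ on the sample. Its selected pair $\hat m$ satisfies $xg_{\hat m}(x)\ge xg^*(x)-2\zeta$, so its conditional mean is at least $S_1-S_2$.

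All candidates lie within $\zeta$ of their conditional means, except with probability $2|\mathcal H|^Ne^{-n\zeta^2/(5N)}$. Hence $n=\widetilde O(N^2(d+1)/\alpha^2)$ gives $|\hat r-\underline r(e)|\le5\zeta=\alpha/8$ with probability $1-\delta/(3E)$. Repeating for every $e$ proves the upper bound of Theorem 3.3. ∎

## D Dependence on $K$ and on the Dimension Is Unavoidable

### D.1 Reduction to Testing

All our instances have uniformly random next states and zero monitor rewards. One environment action is *risky* and the others are *safe*. The reward distribution depends only on which of these two options is taken.

A *hard pair with gap $\Delta$ and budget $n$* consists of two priors, indexed by $h\in\{0,1\}$, with these properties:

- With probability at least $0.99$, $\underline r(\text{risky})-\underline r(\text{safe})$ exceeds $\Delta$ under prior 1 and is below $-\Delta$ under prior 0.
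- For every algorithm with budget $n$, the two distributions of transcripts are within total variation $0.1$.

**Lemma D.1.** *Given a hard pair, let $\tau=2\alpha/\Delta\le1$. If $\tau<1$, suppose that zero is always revealed. Replace every reward distribution $\nu$ by $(1-\tau)\delta_0+\tau\nu$. The resulting instances have sample complexity at least $n/(10\tau)$.*

*Proof.* With probability at least $0.99$, the new gap exceeds $2\alpha$. A policy that takes the worse option with normalized discounted frequency $f>0$ then loses more than $2\varepsilon f$. An $\varepsilon$-minimax-optimal policy has $f<1/2$, so a successful learner identifies either prior with probability at least $0.74$. Its transcripts must be at total variation at least $0.48$.

Each query requires a query to the original instance only when an independent coin of bias $\tau$ succeeds. With budget $n/(10\tau)$, more than $n$ coins succeed with probability at most $0.1$. The total variation is then at most $0.2$, a contradiction. ∎

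The same test applies, up to constants, to the criterion of Kazemipour et al. (2025), which counts the timesteps at which the current stationary policy is not near-optimal. If there are at most $b$ such timesteps, a majority vote over $2b+1$ timesteps identifies the prior.

Below, there are $D$ candidate values, which we call *rows*. We take $D$ sufficiently large, put $L=\lceil3\log_2D\rceil$, and use the variables of Lemma A.3.

### D.2 A Parity Construction

Fix distinct $x_1,\dots,x_D>0$, levels $0\le a_j<b_j\le1$, and a common value of $g_m(0)$. Under prior $h$, the rows are independent. Row $j$ has independent fair bits $\sigma_j,\sigma'_j$ and weight
$$w_j=\frac1{\omega D}\begin{cases}U_j,&\sigma_j\oplus\sigma'_j=h,\\U'_j,&\text{otherwise}.\end{cases}$$
The first monitor pair reveals $x_j$ with probability $a_j$ or $b_j$, according as $\sigma_j$ is 0 or 1. Every other pair uses $\sigma'_j$ instead. The risky distribution is $(\delta_0+\sum_jw_j\delta_{x_j})/Z$, where $Z=1+\sum_jw_j$.

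**Separation.** The worst-case risky mean is $Y/Z$, where $Y=\sum_jw_jx_jg^*(x_j)$. Unequal bits give $g^*(x_j)=b_j$, while equal bits give $a_j$ or $b_j$ with equal probability. Therefore
$$\mathbb E_1Y-\mathbb E_0Y=\frac{1-q}{4D}\sum_jx_j(b_j-a_j),\qquad \bar Z:=\mathbb E_hZ=\frac{3+q}2\le\frac{13}8. \tag{3}$$
Both $Y$ and $Z$ have variance at most $1/(\omega D)$. Since $Z\ge1$ and $\mathbb E_hY\le\bar Z$, Chebyshev's inequality gives, with probability $0.99$,
$$|Y/Z-\mathbb E_hY/\bar Z|\le|Y-\mathbb E_hY|+|Z-\bar Z|\le CL/\sqrt D. \tag{4}$$

**Indistinguishability.** Let $n=\lfloor D/(384L)\rfloor$. For each of the two monitor functions, prepare a sequence of $\mathrm{Poi}(2nZ)$ independent risky draws. Except with probability $4/n$, these sequences can answer any $n$ adaptive queries.

Row $j$ contributes four Poisson counts, of its revealed and hidden draws in each sequence, with means
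$$2nw_j\big(g_1(x_j),\,1-g_1(x_j),\,g_2(x_j),\,1-g_2(x_j)\big).$$
Mixed moments of total degrees $2,\dots,L$ agree under the two priors, because those moments of $w_j$ do not depend on the bits. First moments also agree, because each bit on its own is independent of $w_j$.

All four means lie in $[0,\lambda]$, where $\lambda=8nL^2/D$ and $4\lambda\le L/12$. Lemma A.4, centered at $(\lambda,\lambda,\lambda,\lambda)$, bounds the total variation per row by $2^{-L}$. The counts at zero have the same distribution under both priors, and each sequence is a uniformly random arrangement of its counts. If safe queries have a fixed distribution, the transcripts are thus within $D2^{-L}+8/n=o(1)$.

### D.3 Lower Bound of Theorem 3.3

Take $2^d$ functions in $\mathcal G$ that witness the shattering of $d$ points with margin $40\alpha$. Round them down to multiples of $\eta=d^{-2}$. At least $2^d/(d^2+1)$ share their rounded value at zero, and we keep only those.

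At a shattered point $x$, call levels $a<b$ far if $x(b-a)\ge60\alpha$. Any two retained functions are far somewhere. Lemma A.2 gives a cube on points $x_0,\dots,x_D$ with $D\ge cd/\ln^2d$. Denote its levels by $a_j<b_j$, and index the points so that $x_0b_0$ is the largest of the $x_jb_j$.

Apply Section D.2 to $x_1,\dots,x_D$, with every monitor pair using level $b_0$ at $x_0$. By (3), the two centers $\mathbb E_hY/\bar Z$ differ by more than $6.9\alpha$. Both lie in $[0,x_0b_0]$. We can therefore choose the safe distribution as a mixture of $\delta_0$ and $\delta_{x_0}$ whose worst-case mean is their midpoint. Since $d\ge C\alpha^{-3}$, the error in (4) is at most $\alpha$.

By the cube property, every monitor function in this construction is within $\eta$ of a member of $\mathcal G$ on $\{0,x_0,\dots,x_D\}$. Substituting these members changes each worst-case mean by at most $\eta\le\alpha/10$. It changes each transcript distribution by at most $n\eta\le1/d$. We obtain a hard pair with gap $2\alpha$ and budget $cd/\ln^3d$. Lemma D.1 with $\tau=1$ completes the proof. ∎

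### D.4 Lower Bound for Solvable Mon-MDPs

Take $D=K-2$. Assign distinct candidates $x_j^-\in(0,0.01]$ and $x_j^+\in[0.99,1]$ to the rows. Each row is *low* or *high* according to a fair coin and uses the corresponding candidate. Under prior $h$, high rows have *parameter* $h$ and low rows have parameter $1-h$. The safe reward is a constant. It and zero are always revealed. We give two hard pairs with gap $1/50$.

**Any number of monitor pairs.** Generate each row as in Section D.2, with its parameter in place of $h$ and with $a_j=0$, $b_j=1$. If both bits are zero, replace its weight by zero. Every possible reward is now revealed by some pair, so the instance is solvable.

The mean weight is $(2+q)/(4D)$ for parameter 1 and $(1+2q)/(4D)$ for parameter 0. Thus $\bar Z=1+3(1+q)/8<3/2$ under both priors, and
$$\mathbb E_1Y-\mathbb E_0Y\ge0.98(1-q)/8>0.09.$$
Put the safe reward midway between the centers $\mathbb E_hY/\bar Z$. It lies in $(0.01,0.99)$. The bound (4) still holds and gives gap $1/50$.

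The observations can be generated from the four counts of each row, together with its low or high status *only if it has a revealed draw*. On outcomes with a revealed draw, zeroing the weights changed no probabilities, so the bound from Section D.2 applies. On the other outcomes the status is omitted. Their probabilities agree exactly, since the parameter is a fair bit under either prior. The total variation per row remains at most $2^{-L}$, and the budget is $\lfloor D/(384L)\rfloor$.

**Many monitor pairs.** Suppose that $N\ge1152L^2$. A row with parameter 1 draws $\theta=3\xi/(\omega N)$, and one with parameter 0 draws $\theta=3\xi'/(\omega N)$. In both cases $\theta\le\bar\theta:=12L^2/N$. The row then draws $N$ independent Bernoulli$(\theta)$ bits, which specify the monitor pairs that reveal its value.

Condition each row, including its status, on having a nonzero bit. Let the risky distribution be uniform on the $D$ resulting values. Again the instance is solvable.

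The conditioning event has probability at least $1-e^{-3}>0.95$ for parameter 1 and at most $1/4$ for parameter 0. Its overall probability $p_*>0.47$ is the same under both priors. A conditioned row is high with probability above $0.79$ under prior 1 and below $0.21$ under prior 0. By Hoeffding's inequality, a safe reward of $1/2$ gives gap $1/50$.

Put $k=\lfloor N/(1152L)\rfloor\ge L$ and $n=\lfloor kD/6\rfloor$. Each risky query draws a uniform row. The bits of a row are exchangeable, so we may assign them to monitor pairs in the order in which they are first needed. The probability that some row is drawn more than $k$ times is at most
$$D\binom nkD^{-k}\le D2^{-k}\le D2^{-L}.$$
Otherwise, the transcript uses only the first $k$ bits of each row, and its status only when these bits are not all zero.

Before conditioning, consider $\mathrm{Poi}(4k)$ independent Bernoulli$(\theta)$ bits. Their two counts have means $4k(\theta,1-\theta)$. Lemma A.4 applies with center $(4k\bar\theta,4k)$, because $8k\bar\theta\le L/12$. The number of bits is independent of $\theta$ and is at least $k$ with probability at least $1/2$. Thus $k$ bits under the two parameters are within total variation $2\cdot2^{-L}$.

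Conditioning multiplies the probability of every outcome with a nonzero bit by $1/p_*$. The single remaining outcome has the complementary probability. The total variation per row is therefore at most $4\cdot2^{-L}/p_*<9\cdot2^{-L}$. Summing over rows gives a hard pair with budget $n\ge cND/L$.

Use the second pair when $N\ge1152L^2$ and the first otherwise. In both cases the budget is at least $cNK/\ln^3K$. Lemma D.1 with $\tau=100\alpha$ proves the deterministic lower bound of Theorem 3.2, including both promises. ∎

### D.5 Lower Bound for Randomized Monitors

Again take $D=K-2$. If $\alpha>1/(160L^2)$, Section D.4 already gives $cNK/(\alpha^2\ln^5K)$. Otherwise, let $v=80\alpha L^2\le1/2$, so that $v\omega=20\alpha$.

Let the risky distribution be uniform on $D$ fixed values in $[1/2,1]$. Under prior 0, set
$$g_1(x_j)=\tfrac12-20\alpha,\qquad g_m(x_j)=\tfrac12-v\xi_{mj}\quad(m\ge2),$$
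with independent copies of $\xi$. Then $g^*=g_1$ on these values, so the worst-case risky mean is a fixed number $r_0$. Under prior 1, a uniformly chosen $m^*\ge2$ uses copies of $\xi'$ instead. With probability $0.99$, at least half of them vanish, and the mean is at least $r_0+5\alpha$. An always revealed safe reward of $r_0+2.5\alpha<1/2$ gives gap $2\alpha$.

Let $n_1=\lfloor LD/(96v^2)\rfloor$. Among $\mathrm{Poi}(2n_1)$ risky draws at $m^*$, each row has revealed and hidden counts with means $\lambda(g,1-g)$, where $\lambda=2n_1/D$. Lemma A.4 applies with center $(\lambda/2,\lambda/2)$, because $4\lambda v^2\le L/12$. The first $n_1$ risky answers at $m^*$ can thus be coupled to agree except with probability $D2^{-L}+4/n_1$. All other answers can be coupled exactly.

Under prior 0, regard $m^*$ as an independent uniform index. With budget $n=\lfloor(N-1)n_1/20\rfloor$, an algorithm queries it more than $n_1$ times with probability at most $1/20$. The transcripts are therefore within total variation $0.1$. Since $n\ge cNK/(\alpha^2\ln^3K)$, Lemma D.1 completes the proof of Theorem 3.2. ∎

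## E Proofs of the Corollaries

*Proof of Corollary 3.4.* The factor $\rho_0$ cancels in the definition of $\langle M\rangle$, so Theorem 3.1 is unchanged. Revealed values now follow $\rho_0G\nu_e/N$, and their labels still follow $P_x$. Replace the weight $N$ by $N/\rho_0$ in (2), in $\hat r^\pm$ and in $B$. Section C.2 then gives the same bounds on the number of batches. In Lemma D.1, a query now needs the original instance with probability $\tau\rho_0$, which multiplies the lower bounds by $1/\rho_0$. ∎

*Proof of Corollary 3.5.* Jin et al. (2020) show that, after $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\eta,\ln(1/\delta))$ episodes without rewards, one can compute $\eta$-optimal policies for all step-dependent reward functions simultaneously, with probability $1-\delta$. Apply this with $\eta=p_{\min}/2$ to the indicator of each joint pair at each step. Monte Carlo evaluation then selects, for every pair, a policy that visits it with probability at least $p_{\min}/4$.

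Answer each query by running its policy until the first visit. By the Markov property, the answers have the required distribution. A Chernoff bound shows that $O((n+\ln(1/\delta))/p_{\min})$ further episodes suffice. Allot failure probability $\delta/3$ to each of the three stages. ∎
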